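# Guaranteed satisfaction of path constraints over long horizons: the iteration exponent for oscillatory dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Fu, Faust, Chachuat, and Mitsos (2015) enforces a restricted path constraint at finitely many times and adds the time of largest violation until the trajectory is feasible. This article asks how the number of iterations grows with the length $\tau$ of the horizon. The constraint is assumed to be a Lipschitz function of $\ln(1+t)$ and of $p$ phases, whose bounded frequencies may depend on the decision variables. No convexity is assumed. It is proved that at most $C\epsilon^{-(2p^2+2)}\tau^{1-2^{-p}}$ time points are added while the restriction is at least $\epsilon$, whichever feasible points the local solver returns. The exponent $1-2^{-p}$ is the smallest possible among bounds polynomial in $1/\epsilon$. This is shown with a linear system, a purpose-built smooth objective and a restriction that shrinks polylogarithmically in $\tau$. For a small fixed restriction the count can still exceed every power of $\ln\tau$, and its exact order is left open. Adding one random time with each violated time lowers the count at fixed restriction to $O(\ln^2\tau)$ with high probability, and this many time points are necessary in the worst case.

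*Keywords:* Dynamic optimization; Path constraints; Semi-infinite programs; Iteration complexity; Aliasing

## 1. Introduction

A path constraint must hold at every instant, whereas a nonlinear programming (NLP) solver can enforce only finitely many constraints. The difference matters most for vibrating structures, orbits and self-sustained oscillators, whose horizons may span many periods. If the decision variables influence the frequencies, the solver can exploit aliasing: it can tune the system so that its peaks fall between the enforced times.

Chen and Vassiliadis (2005) enforce path constraints by adding violated times iteratively, in the manner of Blankenship and Falk (1976). Fu, Faust, Chachuat, and Mitsos (2015) combine this with the right-hand-side restriction of Mitsos (2011). They prove finite termination at an exactly feasible, approximate KKT point using only a local solver. Faust, Fu, Chachuat, and Mitsos (2016) add several times per iteration, and Fu and Jiang (2025) use interval bounds instead. The termination proof of Fu et al. (2015) rests on compactness and gives no iteration count.

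Quantitative results are available for semi-infinite programs. The rates of Flinth, de Gournay, and Weiss (2021) and of Oustry and Cerulli (2025) require convexity, which design-dependent frequencies destroy. Without convexity there are two packing arguments. Packing in the $n$-dimensional decision space (Mutapcic & Boyd, 2009) gives order $\tau^n$, because the sensitivity to a frequency grows linearly with the horizon length $\tau$. Packing in time, or uniform discretization (Still, 2001), gives order $\tau$. For a fixed, asymptotically stable linear system, finitely many times can suffice for all horizons (Gilbert & Tan, 1991). For design-dependent frequencies without uniform damping, no sublinear bound appears to be known. This raises the question: *can the algorithm be forced to visit a fixed fraction of the oscillations, and if not, how many must it visit?*

This article answers the question for constraints that are Lipschitz in $p$ phases and in logarithmic time (Assumption 1). Among bounds polynomial in the inverse restriction, the best exponent of $\tau$ is exactly

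$$\alpha_p:=1-2^{-p},$$

that is, $1/2$ for one frequency, $3/4$ for two and $7/8$ for three. The lower bound is a worst-case statement with a specially constructed objective. The article also treats the initial set of times, whose effect Fu et al. (2015) examine numerically. An equidistant set with order $\tau$ points can leave the exponent as large as $\alpha_{p-1}$. At fixed restriction, order $\ln^2\tau$ random points make all further points unnecessary with high probability.

The tools come from combinatorics. For $p=1$ the underlying problem is an approximate analogue of that of matching vector families, for which square-root bounds are known (Bhowmick, Dvir, & Lovett, 2014; Dvir, Gopalan, & Yekhanin, 2011). The upper bound below borrows from that work the passage from Fourier bias to a structured subfamily. The lower bound nests $p$ copies of the sphere construction of Behrend (1946); compare Yuan, Guo, and Kan (2012). The random set is an $\varepsilon$-net in the sense of Haussler and Welzl (1987), and Dai, Kosov, and Temlyakov (2026) survey related sampling results.

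Section 2 recalls the algorithm and states the assumption. Section 3 proves the upper bound. Section 4 uses an analytical case study to prove sharpness and to examine the initial set. Section 5 concludes.

## 2. Problem statement

Let $T:=[0,\tau]$ with $\tau\ge2$, and let $U\subset\mathbb R^n$ be compact. For $u\in U$, let $x(\cdot,u)$ solve $\dot x=f(x,u)$, $x(0)=x_0(u)$, and write $y_u(t):=g(x(t,u),u)$. The path-constrained dynamic program and its approximation at iteration $k$ are

$$\min_{u\in U}\ S(x(\tau,u))\quad\text{s.t.}\quad y_u(t)\le0,\ \ \forall t\in T,\tag{PCDP}$$

$$\min_{u\in U}\ S(x(\tau,u))\quad\text{s.t.}\quad y_u(t)\le-\epsilon_g^k,\ \ \forall t\in T^k.\tag{APCDP}$$

All data are continuously differentiable. Objectives that depend directly on $u$ are included by appending $u$ as constant states.

**Algorithm 1** (Fu et al., 2015). Choose a finite set $T^0\subset T$, a restriction $\epsilon_g^0>0$, a factor $r>1$ and tolerances $\epsilon_{\rm stat},\epsilon_{\rm act}>0$. At iteration $k$, solve (APCDP) locally.

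- **Case I.** If it is infeasible, divide the restriction by $r$.
- **Case II.** If the returned point is feasible for (PCDP), stop when it satisfies the KKT conditions of (PCDP) with residual at most $\epsilon_{\rm stat}$, using only times at which $y_u\ge-\epsilon_{\rm act}$. Otherwise divide the restriction by $r$.
- **Case III.** If the returned point $u$ is infeasible for (PCDP), add a maximizer of $y_u$ over $T$ to $T^k$.

An occurrence of Case III is called a *cut*.

**Remark 1.** It suffices to count cuts. Suppose, as Fu et al. do, that the solver returns a KKT point whenever (APCDP) is feasible, and that some $u\in U$ satisfies $y_u\le-\epsilon^s<0$ on $T$. Then Case I cannot occur once $\epsilon_g^k\le\epsilon^s$, and the test in Case II succeeds once $\epsilon_g^k\le\epsilon_{\rm act}$. The restriction therefore never falls below $\epsilon:=\min\{\epsilon_g^0,\epsilon^s/r,\epsilon_{\rm act}/r\}$, and at most $1+\log_r(\epsilon_g^0/\epsilon)$ iterations are not cuts.

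For $\theta\in\mathbb R^p$, let $\|\theta\|$ denote the distance from $\theta$ to $\mathbb Z^p$ in the maximum norm. Let $\mathbf e(s):=\exp(2\pi\mathrm is)$. The symbol $C_p$ denotes constants that depend only on $p$.

**Assumption 1.** There are an integer $p\ge1$ and a constant $L\ge1$ such that, for each $u\in U$, some $\omega(u)\in[-1,1]^p$ satisfies

$$|y_u(t)-y_u(s)|\le L\Big(\|\omega(u)(t-s)\|+\Big|\ln\frac{1+t}{1+s}\Big|\Big),\qquad\forall s,t\in T.\tag{1}$$

The range of the frequencies only fixes the unit of time. No regularity of $\omega(\cdot)$ is required.

**Remark 2.** Assumption 1 holds, with $L$ independent of $\tau$, in two common situations.

(i) The function $g$ is Lipschitz and $x(t,u)=\sum_jc_j(u)e^{\lambda_j(u)t}$ is a finite sum with bounded $c_j$ and $\lambda_j$, with $\operatorname{Re}\lambda_j\le0$, and with at most $p$ conjugate pairs of nonreal exponents. The damping may be arbitrarily light, because $\zeta e^{-\zeta t}\le(1+\zeta)/(1+t)$ for all $\zeta\ge0$.

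(ii) The response is $y_u(t)=h_u(\omega(u)t)+\rho_u(t)$, where $h_u$ is Lipschitz on the torus and $\dot\rho_u$ decays exponentially, both uniformly in $u$. This describes convergence to a limit cycle ($p=1$) or to a quasi-periodic motion.

**Remark 3.** Without such an assumption the count can be linear in $\tau$. Take $\dot x=x(1-x)$, $x(0)=u_1\in[0,1]$, $g=u_2-(x-\frac12)^2$ with $u_2\in[-1,1]$, and $S=0$. Let $T^0=\emptyset$ and $\epsilon_g^0=\frac1{40}$. For $k=1,\dots,\lfloor\tau\rfloor$ the solver may return the point with $u_2=\frac1{40}$ and $x(k)=\frac12$, since $(x-\frac12)^2>\frac1{20}$ at all other integer times.

## 3. Algorithm analysis

At a cut, the constraint is positive at the new time and at most $-\epsilon$ at all earlier ones. By (1), the current frequencies must separate the new time from every earlier time of similar magnitude. This section first bounds the length of such sequences modulo a prime, and then transfers the bound to Algorithm 1.

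### 3.1. Separated sequences

**Lemma 1.** *Let $Q$ be prime, $p\ge0$ and $0<\delta\le\frac12$. Suppose that $s_k\in\mathbb F_Q$ and $w_k\in\mathbb F_Q^p$, $k=1,\dots,N$, satisfy*

$$\|w_k(s_k-s_j)/Q\|\ge\delta,\qquad\forall j<k.\tag{2}$$

*Then $N\le C_p\,\delta^{-2p^2}Q^{\alpha_p}$.*

**Proof.** Let $\Lambda_p(\delta)$ be the largest possible $N$. We use induction on $p$, starting from $\Lambda_0=1$. Let $p\ge1$ and $N\ge2$, and set $J:=\lceil\sqrt p/\delta\rceil$ and $K:=(2J+1)^p$. The $s_k$ are distinct, so $N\le Q$ and the claim holds if $Q\le J$. Assume $Q>J$.

*A test function.* We use a construction in the style of Yudin (1991). Let $c_l$ be proportional to $\sin\frac{\pi l}{J+1}$, with $\sum_{l=1}^Jc_l^2=1$. Define

$$P(\theta):=\prod_{i=1}^p\sum_{l=1}^Jc_l\,\mathbf e(l\theta_i),\qquad F(\theta):=\Big(8\delta^2-\sum_{i=1}^p(1-\cos2\pi\theta_i)\Big)|P(\theta)|^2 .$$

The trigonometric polynomial $F$ has degree at most $J$ in each variable. Since $1-\cos2\pi s\ge8\|s\|^2$, we have $F(\theta)\le0$ whenever $\|\theta\|\ge\delta$. Integration over the torus gives $\int|P|^2=1$ and

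$$\int\sum_i(1-\cos2\pi\theta_i)|P|^2=p\Big(1-\sum_{l=1}^{J-1}c_lc_{l+1}\Big)=p\Big(1-\cos\frac{\pi}{J+1}\Big)\le5\delta^2 .$$

Hence the Fourier coefficients satisfy $\hat F(0)\ge3\delta^2$ and $|\hat F(m)|\le13\delta^2$.

*Every late frequency vector is resonant.* Let $A:=\{s_j:j\le\lceil N/2\rceil\}$ and $\mu(\xi):=|A|^{-1}\sum_{s\in A}\mathbf e(-\xi s/Q)$ for $\xi\in\mathbb F_Q$. For $k>\lceil N/2\rceil$, condition (2) gives

$$0\ge\frac1{|A|}\sum_{s\in A}F\big(w_k(s_k-s)/Q\big)\ge3\delta^2-13\delta^2\sum_{0<|m|_\infty\le J}|\mu(m\cdot w_k)| .$$

For each such $k$, choose a nonzero $m\in\mathbb Z^p$ with $|m|_\infty\le J$ and $|\mu(m\cdot w_k)|\ge1/(5K)$. By Parseval's identity, $\sum_\xi|\mu(\xi)|^2=Q/|A|\le2Q/N$. Therefore $\xi:=m\cdot w_k$ takes at most $50K^2Q/N$ values.

*Elimination of one frequency.* Let $m_i$ be the last nonzero entry of $m$. It is invertible in $\mathbb F_Q$ because $Q>J$. Divide $\mathbb R/\mathbb Z$ into $\lceil2/\delta\rceil\le3/\delta$ equal half-open arcs. Classify the indices $k>\lceil N/2\rceil$ by $m$, by $\xi$, and by the arc containing $(m_i^{-1}\xi s_k)/Q$. There are at most $150K^3Q/(\delta N)$ classes.

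Fix a class, and relabel the coordinates so that $i=p$. Set $w_k':=m_p^{-1}(w_{k,1},\dots,w_{k,p-1})\in\mathbb F_Q^{p-1}$. Then

$$w_{k,l}=m_pw'_{k,l}\quad(l<p),\qquad w_{k,p}=m_p^{-1}\xi-\sum_{l<p}m_lw'_{k,l}.$$

For $j<k$ in the class, $\|m_p^{-1}\xi(s_k-s_j)/Q\|<\delta/2$. If also $\|w_k'(s_k-s_j)/Q\|<\delta':=\delta/(2pJ)$, these identities would give $\|w_k(s_k-s_j)/Q\|<\delta$, contrary to (2). Thus each class has at most $\Lambda_{p-1}(\delta')$ members.

The classes contain $\lfloor N/2\rfloor\ge N/3$ indices in total, so

$$N^2\le450\,K^3\delta^{-1}Q\,\Lambda_{p-1}(\delta')\le C_p\,\delta^{-3p-1-4(p-1)^2}Q^{1+\alpha_{p-1}} .$$

The claim follows from $3p+1+4(p-1)^2\le4p^2$ and $1+\alpha_{p-1}=2\alpha_p$. □

### 3.2. Number of cuts

**Theorem 1.** *Let Assumption 1 hold and let $0<\epsilon\le1$. For any objective, any $T^0$ and any solver that returns feasible points of (APCDP), Algorithm 1 makes at most*

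$$C_p\,(L/\epsilon)^{2p^2+2}\;\tau^{1-2^{-p}}$$

*cuts while its restriction is at least $\epsilon$.*

**Proof.** Number these cuts consecutively. Let $u_k$ and $t_k$ be the point returned and the time added at the $k$th cut, and let $\omega_k:=\omega(u_k)$. Then

$$y_{u_k}(t_k)>0,\qquad y_{u_k}(t_j)\le-\epsilon,\quad\forall j<k.\tag{3}$$

Set $\delta:=\epsilon/(4L)$. Classify the cuts by the integer $l\ge0$ with $l\delta\le\ln(1+t_k)<(l+1)\delta$, and by which of $\lceil1/\delta\rceil$ equal subintervals of $[0,1)$ contains the fractional part of $t_k$.

Let $j<k$ lie in one class, and put $s_k:=\lfloor t_k\rfloor$. From (1) and (3), $\|\omega_k(t_k-t_j)\|>3\delta$. The fractional parts differ by at most $\delta$, so

$$\|\omega_k(s_k-s_j)\|>2\delta,\qquad|s_k-s_j|\le e^{l\delta}(e^\delta-1)+\delta\le3\delta e^{l\delta}.$$

By Bertrand's postulate there is a prime $Q\in[2e^{l\delta},4e^{l\delta}]$. Choose $w_k\in\mathbb Z^p$ with $|\omega_k-w_k/Q|_\infty\le1/(2Q)$. This rounding changes $\omega_k(s_k-s_j)$ by at most $3\delta/4$, so the class satisfies (2). By Lemma 1 it has at most $C_p\delta^{-2p^2}e^{\alpha_pl\delta}$ members.

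Only values of $l$ with $e^{l\delta}\le1+\tau$ occur, and the sum of $e^{\alpha_pl\delta}$ over them is at most $C_p\tau^{\alpha_p}/\delta$. Multiplying by the $\lceil1/\delta\rceil$ classes for each $l$ gives the result. □

**Remark 4.** The proof uses only (1) and (3). The bound therefore also counts the infeasible iterations of any variant that keeps all its times and adds at least one violated time in each such iteration. The numbers of states and decision variables do not enter it. The power of $L/\epsilon$ has not been optimized, and the bound improves on packing in time only for long horizons.

## 4. Case study

This section considers $p$ harmonic oscillators, written with complex states $z_i$, and one decaying state $v$:

$$\begin{aligned}&\dot z_i=2\pi\mathrm i\,\omega_iz_i,\quad z_i(0)=\mathbf e(\phi_i),\qquad\dot v=-\nu v,\quad v(0)=1,\\&g=\sigma-\sum_{i=1}^p(1-\operatorname{Re}z_i)-\big(v-\tfrac12\big)^2 .\end{aligned}\tag{4}$$

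The decision variables are $u=(\omega,\phi,\sigma,\nu)\in U:=[-1,1]^{2p+1}\times[0,1]$. Assumption 1 holds with $L=2\pi p$ for every $\tau$, and any point with $\sigma=-1$ is a Slater point.

Given $t^*\ge1$, $\omega\in[-1,1]^p$ and $\sigma\in(0,1]$, let $u[t^*,\omega,\sigma]$ be a point of $U$ with $\phi\equiv-\omega t^*\pmod 1$ and $\nu=(\ln2)/t^*$. Its response satisfies

$$y(t^*)=\sigma,\qquad y(t)\le\sigma-8\|\omega(t-t^*)\|^2-\big(2^{-t/t^*}-\tfrac12\big)^2 .\tag{5}$$

In particular, $t^*$ is the unique maximizer of $y$ on $[0,\infty)$.

### 4.1. Sharpness of the exponent

In the next lemma a time is encoded by its digits, and a frequency reads off an inner product with them. Each frequency resolves one layer of the digits. Once a layer has been resolved, the next can hold the square of its range, which produces the exponent $\frac1{2^p}+\dots+\frac14+\frac12$.

**Lemma 2.** *Let $p,d\ge1$ and $M\ge2$ be integers, and set $R:=M^{2^p}$ and $B:=8^pdR$. There are*

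$$N\ge B^{-2p}\big(5^{-p}R^{\alpha_p}\big)^d$$

*integers $s_k\in[0,B^d)$ and vectors $\omega_k\in[0,\frac12]^p$ such that*

$$\|\omega_k(s_k-s_j)\|\ge\frac1{6\cdot8^pR},\qquad\forall j\ne k .$$

**Proof.** *Layers.* For $i=1,\dots,p$, define the integers $M_i:=M^{2^{i-1}}$ and $W_i:=8^{p-i}R/M_i^2$. They satisfy

$$W_{i+1}M_{i+1}=W_i/8\quad(i<p),\qquad dW_iM_i^2\le B/8,\qquad\prod_iM_i=R^{\alpha_p}.\tag{6}$$

Let $\mathcal C_i$ be a maximal subset of $\{0,\dots,M_i-1\}^d$ whose points have pairwise squared Euclidean distances at least $d$. The number of $z\in\mathbb Z^d$ with $|z|^2<d$ is at most $e^d\big(\sum_{j\in\mathbb Z}e^{-j^2}\big)^d\le5^d$. Hence $|\mathcal C_i|\ge(M_i/5)^d$.

For $a=(a^1,\dots,a^p)\in\prod_i\mathcal C_i$, put $D_i(a):=\sum_{l\ge i}W_la^l$, with $D_{p+1}:=0$. These vectors have nonnegative entries, and (6) gives

$$|D_{i+1}(a)|_\infty\le W_i/7,\qquad|D_i(a)|_\infty\le W_iM_i<B.\tag{7}$$

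The $2p$ numbers $|a^i|^2$ and $\langle a^i,D_{i+1}(a)\rangle$ are integers in $[0,B)$. They are therefore all constant on some family $\mathcal A$ of at least $B^{-2p}(5^{-p}R^{\alpha_p})^d$ tuples. For $a\in\mathcal A$, define

$$s(a):=\sum_{l=1}^dD_1(a)_l\,B^{l-1}\in[0,B^d),\qquad\omega_i(a):=\sum_{l=1}^da^i_l\,B^{-l}\in[0,\tfrac12].$$

*The first differing layer.* Let $a\ne b$ in $\mathcal A$, and let $i$ be the first index with $z:=a^i-b^i\ne0$. Put $E:=D_1(a)-D_1(b)=D_i(a)-D_i(b)$. The constancy of the $2p$ numbers on $\mathcal A$ yields

$$\langle a^i,E\rangle=\tfrac12W_i|z|^2-\langle z,D_{i+1}(b)\rangle .$$

Since $z$ is an integer vector, $|z|_1\le|z|^2$. By (7), the last term is at most $W_i|z|^2/7$ in absolute value. From $d\le|z|^2\le dM_i^2$ and (6) we obtain

$$dW_i/3\le\langle a^i,E\rangle\le B/12.\tag{8}$$

*Reading off the inner product.* Expand

$$\omega_i(a)\,\big(s(a)-s(b)\big)=\sum_{l,l'}a^i_lE_{l'}B^{l'-l-1}.$$

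The terms with $l'>l$ are integers, and those with $l'=l$ sum to $\langle a^i,E\rangle/B$. Since $|E|_\infty\le W_iM_i$ and $M_i^2\le R$, the terms with $l'<l$ contribute in absolute value at most

$$\frac{dW_iM_i^2}{B(B-1)}\le\frac{dW_i}{7B}\le\frac1{56}.$$

By (8), the product is congruent modulo $1$ to a number between $(\frac13-\frac17)dW_i/B\ge d/(6B)$ and $\frac1{12}+\frac1{56}<\frac12$. Finally, $d/(6B)=1/(6\cdot8^pR)$. □

**Theorem 2.** *Let $p\ge1$, and let either*

*(a) $\epsilon(\tau)=(\ln\tau)^{-\kappa}$ with $\kappa>0$, or*

*(b) $\epsilon(\tau)$ be a positive constant that is small enough in terms of $p$.*

*There is a $C^\infty$ objective for (4), independent of $\tau$, with the following property. For all large $\tau$, Algorithm 1 with $T^0=\emptyset$, $\epsilon_g^0=\epsilon(\tau)$ and a solver that returns global minimizers begins with at least*

$$\tau^{\,\alpha_p\kappa/(\kappa+2)-o(1)}\ \text{ cuts in case (a)},\qquad\tau^{\,1/\ln\ln\tau}\ \text{ cuts in case (b)}.$$

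*At each of these cuts the minimizer and the added time are unique. Consequently, the bound of Theorem 1 cannot be replaced by $C\epsilon^{-a}\tau^b$ with a fixed $b<1-2^{-p}$, even if $C$ and $a$ may depend on the system and the objective.*

**Proof.** *Stages.* For each large integer $\ell$, let $\tau_\ell:=4^\ell$ and $\epsilon_\ell:=\epsilon(\tau_\ell)$. Apply Lemma 2 with the largest $M$ such that $6\cdot8^pR\le\epsilon_\ell^{-1/2}$, and with

$$d:=\Big\lfloor\frac{\ln(\tau_\ell/4)}{\ln(8^pR\ln\tau_\ell)}\Big\rfloor .$$

Then $\ln R=\frac12\ln(1/\epsilon_\ell)+O(1)$, where the implied constant depends only on $p$. Since $d\le\ln\tau_\ell$, we also have $B^d\le\tau_\ell/4$.

Each pair $(s,\omega)$ from the lemma gives a time $t:=\tau_\ell/2+s$ and a point $u[t,\omega,\epsilon_\ell]$. List all of them, stage after stage, as an infinite sequence $(t_k,u_k)$. If $k$ belongs to stage $\ell$, then

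$$y_{u_k}(t_j)\le-\epsilon_\ell,\qquad\forall j<k.\tag{9}$$

For $j$ in the same stage, this follows from (5) and $\|\omega_k(t_k-t_j)\|^2\ge\epsilon_\ell$. For $j$ in an earlier stage, $t_j\le t_k/2$, so the last square in (5) is at least $\frac1{25}\ge2\epsilon_\ell$.

*The objective.* The $\nu$-coordinates of the $u_k$ are positive, distinct and tend to zero. We can therefore choose disjoint closed balls centered at the $u_k$, with radii $\rho_k\le1$, such that $y_u(t_k)>0$ throughout the $k$th ball. Let $\chi$ be a smooth function supported in the unit ball, with $0\le\chi\le1$ and $\chi=1$ only at the origin. Choose a strictly decreasing sequence $0<\gamma_k\le2^{-k}\rho_k^k$. Then

$$S(u):=-\sum_k\gamma_k\,\chi\big((u-u_k)/\rho_k\big)$$

is $C^\infty$, because the series converges uniformly with all its derivatives.

*The run.* Let $\tau_\ell\le\tau<\tau_{\ell+1}$. Suppose that exactly $t_1,\dots,t_{k-1}$ have been added, and that $k$ belongs to a stage not later than $\ell$. The first $k-1$ balls are infeasible for (APCDP). The point $u_k$ is feasible by (9), since $\epsilon(\cdot)$ is nonincreasing. It is therefore the unique global minimizer, and it is a KKT point because $\nabla S(u_k)=0$. By (5), the algorithm makes a cut and adds $t_k$. By induction, it passes through all of stage $\ell$.

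*Counting.* The size $N$ of that stage satisfies

$$\ln N\ge d\,(\alpha_p\ln R-p\ln5)-O(\ln\ln\tau).$$

In case (a), $\ln R\sim\frac\kappa2\ln\ln\tau$ and $d\sim\ln\tau/\big((1+\frac\kappa2)\ln\ln\tau\big)$, which gives the stated exponent. In case (b), $d\sim\ln\tau/\ln\ln\tau$, and $\alpha_p\ln R-p\ln5\ge2$ if the constant restriction is small enough.

For the last assertion, choose $\kappa$ with $\alpha_p\kappa/(\kappa+2)>b$ and note that $\epsilon(\tau)^{-a}=\tau^{o(1)}$. □

### 4.2. Effect of the initial set $T^0$

An equidistant initial set can be evaded by spending a single frequency on it.

**Proposition 1.** *Let $p\ge2$ and fix $h\ge1$. The lower bounds (a) and (b) of Theorem 2 remain valid for $T^0=h\mathbb Z\cap T$, with $\alpha_{p-1}$ in place of $\alpha_p$ and an objective that also depends on $h$.*

**Proof.** In each stage, apply Lemma 2 with $p-1$ frequencies and set the last frequency to $1/h$. Shift all times of the stage by a common amount in $[0,h]$. For large $\ell$ they remain in $[\tau_\ell/2,\tau_\ell]$. By averaging, some shift gives $\|t/h\|\ge\frac14$ for at least half of them. Discard the others. By (5), the response of each remaining point is at most $\epsilon_\ell-\frac12\le-\epsilon_\ell$ on $T^0$. The rest of the proof is unchanged. □

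Random times behave differently. Call $t$ *log-uniform* if $\ln(1+t)$ is uniformly distributed on $[0,\ln(1+\tau)]$. Call a finite set $T'\subset T$ *$\epsilon$-sufficient* if every $u\in U$ with $y_u\le-\epsilon$ on $T'$ is feasible for (PCDP). Once $T^k$ is $\epsilon$-sufficient, no further cut occurs while the restriction is at least $\epsilon$.

**Theorem 3.** *(i) Let Assumption 1 hold, and let $0<\epsilon\le1$ and $0<\beta<1$. With probability at least $1-\beta$, a set of*

$$m:=\Big\lceil C_p\,(L/\epsilon)^{p+1}\,\ln\tau\;\ln\frac{L\tau}{\epsilon\beta}\Big\rceil$$

*independent log-uniform times is $\epsilon$-sufficient.*

*(ii) For system (4) and $0<\epsilon\le\frac1{200}$, every $\epsilon$-sufficient set has at least $\frac12\lfloor\log_4\tau\rfloor^2$ points.*

**Proof.** *Part (i).* Set $\delta:=\epsilon/(4L)$. Say that $t$ *covers* a pair $(t',\omega')\in T\times[-1,1]^p$ if

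$$\|\omega'(t-t')\|\le\delta,\qquad\Big|\ln\frac{1+t}{1+t'}\Big|\le\delta .$$

Let $H:=\delta(1+t')/2\le\tau/2$. At least one of $[t'-H,t']$ and $[t',t'+H]$ lies in $T$. On that interval the second inequality holds, and the sampling density is at least $1/\big(2(1+t')\ln(1+\tau)\big)$.

Cover the torus by $\lceil1/\delta\rceil^p$ closed cubes of side at most $\delta$. For one of them, the set of $s\in[0,H]$ with $\omega's$ in the cube has measure at least $H\lceil1/\delta\rceil^{-p}$. Translating this set by its smallest element shows that $\{s\in[0,H]:\|\omega's\|\le\delta\}$ has at least the same measure. One sample therefore covers $(t',\omega')$ with probability at least

$$q:=\frac{\delta\,\lceil1/\delta\rceil^{-p}}{4\ln(1+\tau)} .$$

Take a net of at most $(3\tau/\delta)^{p+1}$ pairs, accurate to $\delta/2$ in time and to $\delta/\tau$ in each frequency. The probability that some pair of the net is not covered is at most $(3\tau/\delta)^{p+1}e^{-qm}$, which is at most $\beta$ for a suitable $C_p$.

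Suppose that all pairs of the net are covered. Given $u\in U$ and $t^*\in T$, take a sample $t$ that covers the net point approximating $(t^*,\omega(u))$. Then

$$\|\omega(u)(t-t^*)\|\le\tfrac52\delta,\qquad\Big|\ln\frac{1+t}{1+t^*}\Big|\le\tfrac32\delta .$$

By (1), $y_u(t^*)\le y_u(t)+\epsilon$, so the sample is $\epsilon$-sufficient.

*Part (ii).* Let $T'$ be $\epsilon$-sufficient, and let $H:=4^l$ with $l\ge0$ and $4H\le\tau$. Suppose that $[H,4H)$ contains at most $l$ points of $T'$. By Dirichlet's simultaneous approximation theorem, there is an integer $j$ with $1\le j\le4^l$ such that $\|jt/H\|\le\frac14$ at all these points.

Let $\omega:=(j/H,0,\dots,0)$, and choose $t^*\in[2H,3H]$ with $jt^*/H\equiv\frac12\pmod1$. Consider $u[t^*,\omega,\epsilon]$. By (5), its response is at most $\epsilon-\frac12$ on $T'\cap[H,4H)$. Outside this interval, $t/t^*\le\frac12$ or $t/t^*\ge\frac43$, so the response is at most $\epsilon-\frac1{100}$. Thus $y\le-\epsilon$ on $T'$ while $y(t^*)>0$, a contradiction.

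Each such interval therefore contains at least $l+1$ points of $T'$. Summing over $l=0,\dots,\lfloor\log_4\tau\rfloor-1$ gives the claim. □

The constants $p$, $L$ and $\epsilon$ need not be known in advance.

**Corollary 1.** *Modify Algorithm 1 so that each cut also adds one independent log-uniform time. Under the hypotheses of Theorem 3(i), with probability at least $1-\beta$, at most $m$ cuts occur while the restriction is at least $\epsilon$.*

**Proof.** Draw the random times before the run. With probability at least $1-\beta$ the first $m$ of them are $\epsilon$-sufficient, and after $m$ cuts they all belong to $T^k$. □

For fixed $p$, $L$, $\epsilon$ and $\beta$ this is $O(\ln^2\tau)$ time points. No selection rule has a smaller worst-case order. Indeed, for (4) with $S=0$ and restriction $\epsilon\le\frac1{200}$, the solver may keep returning points that violate the path constraint until $T^k$ is $\epsilon$-sufficient, and Theorem 3(ii) applies.

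## 5. Conclusions and future work

For constraints with $p$ design-dependent frequencies in the sense of Assumption 1, the algorithm of Fu et al. (2015) makes sublinearly many cuts in the horizon length at any fixed restriction. Among bounds polynomial in the inverse restriction, the exact exponent is $1-2^{-p}$. The worst case persists when every subproblem is solved globally and has a unique solution. One additional random time per cut reduces the count at fixed restriction to the optimal order $\ln^2\tau$ with high probability, and it leaves the deterministic feasibility certificate intact.

Two questions remain open. For the unmodified algorithm at a small fixed restriction, the worst-case count is only shown to lie between $\tau^{1/\ln\ln\tau}$ and $O(\tau^{1-2^{-p}})$. In addition, the objective in Theorem 2 is smooth but built for the purpose, and it is not known whether a fixed analytic objective with unique minimizers can force the same growth.
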